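# ON THE FAILURE OF THE LEARNING PROCESS IN 2 x 4 AND 2 x 5 NON-ZERO-SUM TWO-PERSON GAMES

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Consider a game in which player I picks a row $i=1,2$ and player II picks a column $j=1,\dots,n$, with payoffs $a_{ij}$ and $b_{ij}$. A mixed strategy of player I is given by the probability $p$ of row 1, and one of player II by a probability vector $y$. Put

$$L_j=a_{1j}-a_{2j},\qquad b_j(p)=p\,b_{1j}+(1-p)\,b_{2j},\qquad a=\sum_j L_jy_j. \tag{1.1}$$

The largest gains which the two players can obtain by deviating from $(p,y)$ are

$$R=\max(a,0)-pa,\qquad S=\max_j b_j(p)-\sum_j y_jb_j(p). \tag{1.2}$$

We call $G=\max(R,S)$ the *gap*. The equilibria are the pairs with $G=0$.

Now let the game be repeated, with $(i_k,j_k)$ as the $k$-th play. Let $X_i(k)$ and $Y_j(k)$ count the uses of row $i$ and column $j$ in the first $k$ plays, and write

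$$p(k)=\frac{X_1(k)}k,\qquad y(k)=\frac{Y(k)}k,\qquad A(k)=\sum_jL_jY_j(k),\qquad a(k)=\frac{A(k)}k. \tag{1.3}$$

We write $R(k)$, $S(k)$, $G(k)$ for the values at $(p(k),y(k))$. We say that $i_{k+1}$ and $j_{k+1}$ are *chosen at time* $k$.

**Definition 1.1.** The sequence is a *learning process* (fictitious play [2]) if at every time $k$ the column chosen maximizes $b_j(p(k))$, and

$$\text{row 1 is chosen if }A(k)>0,\qquad\text{row 2 is chosen if }A(k)<0. \tag{1.4}$$

A *pure start* is an arbitrary first play $(i_1,j_1)$. Unless a pure start is specified, we also allow the process to begin at any time $k_0\ge1$, from non-negative real vectors $X(k_0)$ and $Y(k_0)$ which each have sum $k_0$. The *limit points* of the process are those of $(p(k),y(k))$.

Miyasawa [1] proved that, with a suitable rule for ties, the process converges to an equilibrium from each pure start in every 2 x 2 game, degenerate games included. Some rule is necessary (Monderer and Sela [3]). In 3 x 3 games no rule is sufficient (Shapley [4]). Berger [5] proved that the process approaches the equilibrium set in every *nondegenerate* 2 x n game. Moon [6] gave a zero-sum 2 x 3 game in which no rule makes it converge to a single point. There, as in all zero-sum games [7], every limit point is still an equilibrium.

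We ask how much of Miyasawa's theorem survives, for all payoffs, when columns are added. Under simple rules for ties, every limit point is an equilibrium if $n\le3$, and some limit point is an equilibrium if $n\le4$. Neither bound can be raised. We give a 2 x 4 game in which the process does not approach the equilibrium set, and a 2 x 5 game in which it stays away from that set, from every pure start and however ties are settled. For processes without ties we determine exactly which games behave in each way, provided no two columns have identical payoffs for player II.

We also measure the failure, for payoffs in $[0,1]$ and pure starts. Among general games the sharp asymptotic bound on the gap is $1/2$ ([8], [9]). Among 2 x n games we show that it is $1/4$.

Finally, although the examples are necessarily degenerate, the boundary between four and five columns persists for nondegenerate games. With four columns and ties settled by fixed priorities, a gap of $\varepsilon$ is reached within a time depending on $\varepsilon$ alone. With five columns there is no such bound. (It was shown in [10] that an equilibrium strategy may first be played exponentially late in a nondegenerate 2 x n game. In our games the gap itself stays above a fixed constant for an exponentially long time.)

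## § 2. Learning processes in 2 x n games

**Definition 2.1.** A learning process is *regular* if both of the following hold.

(i) Player I settles all ties by one of four rules: take row 1, take row 2, repeat his last row, or change it.

(ii) Among the columns chosen by player II, no two have the same function $b_j$. His ties are otherwise settled arbitrarily.

The last rule in (i) is Miyasawa's. In a *priority process* each player takes the first best reply in a fixed order. Every priority process is regular, and every process without ties is a priority process.

**Definition 2.2.** Suppose that the functions $b_j$ are distinct. A column is *essential* if it is the only best reply to some $p$. The best-reply intervals of the essential columns subdivide $[0,1]$, and we order these columns accordingly from left to right. A *valley of width* $w\ge1$ consists of $w+2$ consecutive essential columns whose numbers $L_j$ have the signs

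$$+,\ 0,\ \dots,\ 0,\ -.$$

Its *floor* is the union of the best-reply intervals of its $w$ inner columns.

For $n\ge3$, let $\Gamma_n$ be the game with $a_{11}=a_{2n}=1$, all other $a_{ij}=0$, and

$$b_{1j}=b_{2,n+1-j}=\tfrac12(j-1)(2n-j).$$

Then $b_{j+1}(p)-b_j(p)=np-j$. The columns therefore form one valley, of width $n-2$. The games $\Gamma_4$ and $\Gamma_5$ are:

| $\Gamma_4$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| **1** | (1, 0) | (0, 3) | (0, 5) | (0, 6) |
| **2** | (0, 6) | (0, 5) | (0, 3) | (1, 0) |

| $\Gamma_5$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| **1** | (1, 0) | (0, 4) | (0, 7) | (0, 9) | (0, 10) |
| **2** | (0, 10) | (0, 9) | (0, 7) | (0, 4) | (1, 0) |

**THEOREM 1.** *(a) For a regular process in any 2 x n game, every limit point is an equilibrium if $n\le3$, and at least one is if $n\le4$.*

*(b) Take any learning process in $\Gamma_n$ with a pure start, ties being settled arbitrarily. If $n=3$, it does not converge. If $n=4$, it has a limit point which is not an equilibrium. If $n\ge5$, none of its limit points is an equilibrium.*

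**THEOREM 2.** *In a 2 x n game with distinct functions $b_j$, consider all learning processes without ties, from all starts.*

*(a) They all converge to equilibria if and only if there is no valley.*

*(b) They all approach the equilibrium set if and only if there is no valley of width at least 2.*

*(c) They all have an equilibrium as a limit point if and only if there is no valley of width at least 3.*

**THEOREM 3.** *In a 2 x n game with payoffs in $[0,1]$, every learning process with a pure start satisfies $G(k)\le\frac14+\frac1k$. For each $\eta>0$ there is such a game with $n=4$ in which every learning process with a pure start has $\limsup G(k)>\frac14-\eta$.*

**THEOREM 4.** *(a) For each $\varepsilon>0$ there is a number $K(\varepsilon)$ with the following property. In every 2 x n game with $n\le4$ and payoffs in $[0,1]$, every priority process with a pure start has $G(k)\le\varepsilon$ for some $k\le K(\varepsilon)$.*

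*(b) There are constants $\varepsilon_0,\delta_0>0$ with the following property. Let $0<\delta<\delta_0$, and let each payoff of a 2 x 5 game differ by less than $\delta$ from that of $\frac1{10}\Gamma_5$. Then every learning process with a pure start has $G(k)\ge\varepsilon_0$ for all $k\le1/(20\delta)$.*

Almost all the games in Theorem 4(b) are nondegenerate. Our proof of 4(a) uses compactness and gives no explicit value of $K(\varepsilon)$.

The case $n=3$ of Theorem 1(b) is included only for comparison. Moon's 2 x 3 example is a valley of width 1, and the motion to and fro across the floor is the inertia described in [6].

We treat a single valley in § 3 and an arbitrary game in § 4. Theorems 1 and 2 are completed in § 5. Theorems 3 and 4 are proved in § 6 and § 7. Throughout, "by symmetry" refers to exchanging the rows, which replaces $p$ by $1-p$ and $A$ by $-A$.

## § 3. The case of a valley

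**Lemma 3.1.** *To each valley, with floor $[u,v]$, there belongs a closed polygon $P$ in the space of pairs $(p,y)$. On $P$, the coordinate $p$ ranges over $[u,v]$, and $y_j>0$ exactly for the inner columns. It has the following properties.*

*Suppose that from some time $t_0$ on, a learning process chooses only columns of the valley, and that $p(t_0)\notin[u,v]$ or $A(t_0)\ne0$. Then its set of limit points is $P$.*

*If moreover $p(k_1)\in[u,v]$, where $k_1\ge t_0$ and $k_1>2/(v-u)$, then*

$$|A(k)|\le C,\qquad u-C/k\le p(k)\le v+C/k\qquad(k\ge k_1). \tag{3.1}$$

*Here $C$ depends only on the valley and on a bound for $|A(k_1)|$.*

**Proof.** 1) We show by induction that $A(k)\ne0$ whenever $k\ge t_0$ and $p(k)\in[u,v]$. Let $p(k+1)\in[u,v]$, and by symmetry let row 2 be chosen at time $k$. Then $A(k)\le0$ and $p(k)>u$, so that $A(k+1)\le A(k)$. If $A(k)=0$, the inductive assumption gives $p(k)>v$. The last column of the valley is then chosen, and again $A(k+1)<0$.

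A time $k_1$ as in the statement exists. Indeed, if $p$ remained above $v$, we would have $A\to-\infty$ and hence $p\to0$. Likewise $p$ cannot remain below $u$. Its steps are at most $1/(k+1)$, so it cannot jump over the floor at a late time.

2) While $u<p<v$, the number $A$ is constant and non-zero, so $p$ moves steadily to one end of the floor. Suppose that it reaches or passes $v$ with $A=\alpha>0$. Let $-\ell$ be the value of $L_j$ for the last column, and put

$$d(k)=X_1(k)-vk. \tag{3.2}$$

On arrival $0\le d<1$. Row 1 raises $d$ by $1-v$, and row 2 lowers it by $v$. While $d>0$, each play lowers $A$ by $\ell$.

Hence row 1 is chosen $s\le\alpha/\ell+2$ more times. Row 2 is then chosen, at a time when $d>0$ and $-\ell\le A\le0$. After this $A$ is negative at least until $p\le u$. Within $(1+(1-v)s)/v+1$ choices of row 2 we have $p<v$ again, and at that moment

$$0<-A\le\frac{1-v}{v}\,\alpha+C_0, \tag{3.3}$$

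where $C_0$ depends only on the valley. By symmetry, the turn at $u$ obeys the same estimate with the factor $u/(1-u)$. The product of the two factors is $1/\Lambda$, where

$$\Lambda=\frac{v(1-u)}{u(1-v)}>1.$$

Thus $A$ is bounded, and so is the number of plays in each turn. This proves (3.1).

3) Let $t_1<t_2<\cdots$ be the times after $k_1$ at which $p$ enters $(u,v)$ from below. During the rise $X_2$ is constant, and during the following fall $X_1$ is constant. So $p$ passes a level $c\in[u,v]$, rising and then falling, at the times

$$t_m\frac{1-u}{1-c}+O(1)\qquad\text{and}\qquad t_m\frac{1-u}{1-v}\cdot\frac vc+O(1). \tag{3.4}$$

Consequently $t_{m+1}=\Lambda t_m+O(1)$ and $Y(t_{m+1})-Y(t_m)=t_mW+O(1)$. The vector $W$ depends only on the valley. It is positive on the inner columns and zero elsewhere. Therefore

$$y(t_{m+1})=\frac{y(t_m)+W}{\Lambda}+O(1/t_m),$$

and $y(t_m)\to W/(\Lambda-1)$. By (3.4), the whole path from $t_m$ to $t_{m+1}$ converges to a closed polygon with the stated properties. Q.E.D.

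On $P$ we have $a=0$. So a point of $P$ is an equilibrium exactly when all the inner columns are best replies to its $p$. This gives three cases.

- **Width 1.** $P$ is a segment of equilibria.
- **Width 2.** A point of $P$ is an equilibrium exactly when $p$ is the common end of the two inner intervals.
- **Width at least 3.** $P$ contains no equilibrium.

A pure start has $p(1)\in\{0,1\}$, so Lemma 3.1 applies to $\Gamma_n$ with $t_0=1$. This proves Theorem 1(b).

For example, in $\Gamma_5$ we have $\Lambda=16$. The polygon is the hexagon whose vertices $(p;\,y_2,y_3,y_4)$ are

$$(\tfrac15;\tfrac59,\tfrac29,\tfrac29),\quad(\tfrac25;\tfrac23,\tfrac16,\tfrac16),\quad(\tfrac35;\tfrac49,\tfrac49,\tfrac19),$$

$$(\tfrac45;\tfrac29,\tfrac29,\tfrac59),\quad(\tfrac35;\tfrac16,\tfrac16,\tfrac23),\quad(\tfrac25;\tfrac19,\tfrac49,\tfrac49).$$

Ties can be removed from these examples altogether. Make $L_1/L_n$ and the points separating the best-reply intervals irrational, and take a pure start with $j_1=1$.

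## § 4. The case of an arbitrary 2 x n game

For use in § 7 we work with slightly more general sequences of plays. Let $J_j$ be the smallest closed interval, possibly empty, containing all the values $p(k)$ at which column $j$ is chosen.

**Definition 4.1.** A sequence is *admissible for the vector* $L$ if it satisfies (1.4) and

$$\text{no point of }J_{j'}\text{ is interior to }J_j\text{ when }j'\ne j. \tag{4.1}$$

A regular process is admissible. In it, $j$ is a best reply throughout $J_j$. If (4.1) failed, the affine function $b_{j'}-b_j$ would be non-positive on $J_j$ and zero at an interior point. It would then vanish identically, contrary to Definition 2.1(ii).

Fix an admissible sequence. Let $Z$ consist of $0$, $1$ and the ends of the intervals $J_j$. Let $g=L_j$ on the interior of $J_j$, and $g=0$ elsewhere. Define

$$\Phi(p)=-\int_0^pg,\qquad E(p,a)=R(p,a)+\Phi(p).$$

Attach the point $(p(k),a(k))$ to the instant $s=1+\frac12+\dots+\frac1k$, and interpolate linearly. On the segment following time $k$, the slopes are $\chi-p(k)$ and $L_{j_{k+1}}-a(k)$, where $\chi=1$ if row 1 is chosen and $\chi=0$ otherwise. The resulting curve is Lipschitz.

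A *limit curve* is a uniform limit, on an interval $[0,\tau]$ with $\tau>0$, of pieces of this curve whose starting instants tend to infinity. By the Arzelà–Ascoli theorem, every such sequence of pieces has a convergent subsequence. (Passing to limit curves and using a decreasing function is a standard method; see [11]. A reduction to the plane also underlies [5].)

**Lemma 4.1.** *On every limit curve, $dE/ds=-2R$ almost everywhere. For this, (1.4) is needed only on the pieces from which the curve is obtained.*

**Proof.** Where $a\ne0$, we have $p'=\chi-p$ and $R=(\chi-p)a$, with $\chi=1$ for $a>0$ and $\chi=0$ for $a<0$. Where $p\notin Z$, the point $p$ is interior to one $J_j$ and lies in no other, so that

$$a'=g(p)-a. \tag{4.2}$$

We use the fact that a Lipschitz function has derivative zero almost everywhere on each of its level sets.

*Case $a\ne0$, $p\notin Z$.* Here $R'=(\chi-p)(g-a)-a(\chi-p)=gp'-2R$, while $\Phi(p)'=-gp'$.

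*Case $a\ne0$, $p\in Z$.* Almost everywhere on this set $p'=0$. Hence $p=\chi$ and $R=0$, and so $R'=\Phi(p)'=0$ almost everywhere.

*Case $a=0$.* Here $R=0$, and $R'=a'=0$ almost everywhere. Either $p\in Z$, or $g(p)=0$ by (4.2). In both events $\Phi(p)'=0$ almost everywhere. Q.E.D.

Since the steps of $p(k)$ tend to zero, its limit points fill an interval. From now on $[u,v]$ denotes this interval.

**Lemma 4.2.** *We have $R(k)\to0$. Also $L_j=0$ whenever $J_j\cap[u,v]$ contains more than one point.*

**Proof.** Suppose $E$ is constant on a limit curve. Then $R\equiv0$ on it, and we claim that the value of $E$ lies in the finite set $\Phi(Z)$. This is clear if $p$ meets $Z$. Otherwise $p$ stays in the interior of one $J_j$, and $R\equiv0$ gives $a\equiv0$. Then $L_j=0$ by (4.2), so $\Phi$ is constant on $J_j$, whose ends lie in $Z$.

Next suppose that $E$ does not converge along the interpolated curve. Choose $\eta<\eta'$ strictly between its lower and upper limits, with $\eta\notin\Phi(Z)$. There are arbitrarily late intervals on which $E$ rises from $\eta$ to $\eta'$ without falling below $\eta$. Their lengths are bounded below, since $E$ is Lipschitz. They yield a limit curve which starts with $E=\eta$ and has $E\ge\eta$ throughout. By Lemma 4.1 it has $E\equiv\eta$, contrary to the claim.

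So $E$ converges. It is therefore constant on every limit curve, and $R(k)\to0$. Hence $\Phi(p(k))$ converges, and $\Phi$ is constant on $[u,v]$. Q.E.D.

Suppose now that $u<v$. A column chosen infinitely often will be called *neutral* if $L_j=0$, and *active* otherwise.

For an active column, Lemma 4.2 shows that $J_j\cap[u,v]$ is a single point, which we call its *site*. Along the times at which the column is chosen, $p(k)$ tends to the site. Since there are only finitely many sites, the closed intervals $J_j$ of the neutral columns cover $[u,v]$.

No site equals 0, for then $J_j=\{0\}$, whereas $p(k)>0$ for large $k$. By symmetry no site equals 1.

**Lemma 4.3.** *If an active column $j$ shares its site with no other active column, then $y_j(k)\to0$.*

**Proof.** We disregard an initial part of the sequence, after which only neutral and active columns are chosen. The site lies in $(0,1)$ and $R(k)\to0$, so $A(k)=o(k)$ along the times at which $j$ is chosen.

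Divide these times into blocks, beginning a new block whenever another active column has intervened. If $l\le l'\le k$ lie in one block, the number of choices of $j$ in $[l,l')$ is

$$|A(l')-A(l)|/|L_j|=o(k).$$

Between two late blocks, $p$ must come close to another site and return. Its steps are at most $1/(k+1)$. So for fixed $\theta\in(0,1)$ the interval $[\theta k,k]$ meets a bounded number of blocks. Hence $\limsup y_j(k)\le\theta$ for every such $\theta$. Q.E.D.

## § 5. The case n ≤ 4 and the case without ties

Call a limit point $(p,y)$ *good* if $p\in J_j$ whenever $y_j>0$. For a regular process, a good limit point has $S=0$, and it has $R=0$ by Lemma 4.2. It is thus an equilibrium. If $u=v$, every limit point is good.

**Lemma 5.1.** *Take an admissible sequence with $n\le4$, $u<v$, and at most two neutral columns. It has a good limit point, except possibly in the following case:*

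$(*)$ *There are two neutral and two active columns. The active columns have a common site, which is $u$ or $v$ and lies in the interval of only one neutral column.*

**Proof.** If there is one neutral column, its interval contains $[u,v]$. There are at most three active columns, so at most one site is shared. Take a limit point with $p$ at that site, or any limit point if no site is shared. It is good by Lemma 4.3.

If there are two neutral columns, their intervals cover $[u,v]$ and both meet it. They therefore have a common point $c\in[u,v]$, which is unique by (4.1). By Lemma 4.3, a limit point with $p=c$ is good unless there are two active columns with a common site other than $c$. Such a site lies in only one neutral interval. By (4.1) it is not interior to that interval, so it is $u$ or $v$. Q.E.D.

**Lemma 5.2.** *In a regular process with $u<v$, both $u$ and $v$ are sites.*

**Proof.** Suppose $u$ is not a site. Choose $\delta>0$ with $u+2\delta<v$ and with no site in $[u,u+2\delta]$. At late times, $A$ does not change while $p<u+2\delta$.

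While $A$ is constant, player I either repeats one row or alternates. In the first case $p$ is monotone. In the second, $p(k)$ is within $1/(2k)$ of a monotone sequence $\frac12+\mathrm{const}/k$. So in a late interval of constant $A$, the value of $p$ cannot fall from above $u+\delta$ to below $u+\delta/2$ and then rise above $u+\delta$ again. By the definition of $u$ and $v$, however, it makes such a trip infinitely often while staying below $u+2\delta$. The assertion about $v$ follows by symmetry. Q.E.D.

**Proof of Theorem 1(a).** We may assume $u<v$. By Lemma 5.2 there are two active columns with different sites. So at most $n-2$ columns are neutral, and $(*)$ is excluded. Lemma 5.1 now gives the assertion for $n\le4$.

If $n\le3$, there is exactly one neutral column, and its interval contains $[u,v]$. Its frequency tends to 1 by Lemma 4.3, so every limit point is good. Q.E.D.

Theorem 2 follows from the three cases listed in § 3 together with the next lemma.

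**Lemma 5.3.** *Let the functions $b_j$ be distinct. A process without ties either converges to an equilibrium or has the polygon of a valley as its set of limit points. The polygon of every valley occurs in this way.*

**Proof.** Such a process is regular and chooses only essential columns.

*Case $u=v$.* All limit points are equilibria, and we must show that $y(k)$ converges. This is clear if only one column is chosen infinitely often. Otherwise there are exactly two such columns, $j$ and $j'$, and $u\in(0,1)$ separates their intervals. Then $a(k)\to0$ and $y_j(k)+y_{j'}(k)\to1$. These relations determine the limit unless $L_j=L_{j'}=0$. In that event $A$ is eventually a non-zero constant, so $p$ tends to 0 or 1, a contradiction.

*Case $u<v$.* By Lemma 4.2, every essential column whose best-reply interval meets $(u,v)$ is neutral. By Lemma 5.2, there are therefore exactly two active columns: a column $j^-$ whose best-reply interval ends at $u$, and a column $j^+$ whose best-reply interval begins at $v$. Eventually only these two and the essential columns between them are chosen.

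Infinitely often a choice of $j^-$ is followed by a choice of $j^+$, with only neutral columns in between. Since $p$ rises during this interval, the constant value of $A$ in it is positive. If $L_{j^+}>0$, then $A$ would remain positive for ever and $p$ would tend to 1. So $L_{j^+}<0$, and by symmetry $L_{j^-}>0$. The columns form a valley, and Lemma 3.1 applies.

Conversely, take a valley and delete all other columns. Start at a large time $k_0$, with $p(k_0)$ interior to the floor and $0<A(k_0)\le1$. The constant in (3.1) is independent of $k_0$. So if $k_0$ is large, $p$ never leaves the best-reply intervals which the columns of the valley have in the full game. The sequence is then a learning process in the full game.

A tie can occur only if $X_1(k_0)$ or $A(k_0)$ lies in a certain countable set. We choose the start outside these sets. Q.E.D.

## § 6. The constant 1/4

We prove Theorem 3. Fix $k$ and write $p=p(k)$.

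**Player I.** By symmetry let $A(k)\ge0$, so that $R(k)=X_2(k)A(k)/k^2$. If row 2 has been used at all, let its last use be in play $l+1\le k$. Then $A(l)\le0$, where $A(0)=0$. Hence $A(k)\le k-l$ and $X_2(k)\le l+1$, and

$$R(k)\le\frac{(k+1)^2}{4k^2}\le\frac14+\frac1k.$$

(Compare the upper bound in [9], which likewise uses the fact that a player has few strategies. The point of the theorem is the bound for the other player.)

**Player II.** If $p$ is 0 or 1, then $p(l)=p$ for all $l\le k$, and $S(k)\le1/k$. So let $0<p<1$.

Take the columns chosen at times $1,\dots,k-1$, together with a best reply to $p$. List their distinct payoff functions $f_1,\dots,f_q$ by increasing slope, and let $f_h$ be best at $p$. Each is maximal somewhere in $[0,1]$, so

$$f_{r+1}(x)-f_r(x)=\kappa_r(x-c_r),\qquad\kappa_r>0,\qquad0\le c_1\le\dots\le c_{q-1}\le1.$$

Summing at $x=1$ and at $x=0$, we get

$$\sum\kappa_r(1-c_r)\le1,\qquad\sum\kappa_rc_r\le1. \tag{6.1}$$

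Let $k\,m^-(c)$ be the number of times $1\le l<k$ with $p(l)\le c$, and $k\,m^+(c)$ the number with $p(l)\ge c$. A function of index at most $r$ can be chosen only when $p(l)\le c_r$, and one of greater index only when $p(l)\ge c_r$. Allowing $1/k$ for the first play, we obtain

$$S(k)\le\frac1k+\sum_{r<h}\kappa_r(p-c_r)\,m^-(c_r)+\sum_{r\ge h}\kappa_r(c_r-p)\,m^+(c_r).$$

By (6.1), it is enough to show that for $0\le c<p<c'\le1$,

$$F=m^-(c)\,\frac{p-c}{1-c}+m^+(c')\,\frac{c'-p}{c'}\le\frac14. \tag{6.2}$$

Let $l<k$ be the last time with $p(l)\notin(c,c')$. If there is none, $F=0$. By symmetry we may suppose $p(l)\le c$. Put

$$\lambda=\frac{1-p}{1-c},\qquad\mu=\frac c{c'},\qquad\omega=\lambda(1-\mu).$$

From $(1-c)l\le X_2(l)\le(1-p)k$ we get $l\le\lambda k$. An earlier time $l'$ with $p(l')\ge c'$ satisfies $c'l'\le X_1(l)\le cl$. Hence

$$m^-(c)+m^+(c')\le\lambda,\qquad m^+(c')\le\lambda\mu.$$

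Moreover $(p-c)/(1-c)=1-\lambda$. We also have $(c'-p)/c'\le\omega$, since this is equivalent to $(p-c)(1-c')\ge0$. Thus, with $m=m^+(c')$,

$$F\le(1-\lambda)(\lambda-m)+\omega m.$$

The right side is affine in $m$. It equals $\lambda(1-\lambda)$ at $m=0$ and $\omega(1-\omega)$ at $m=\lambda\mu$. This proves (6.2).

**Sharpness.** For $0<\theta<1/3$, take the game

| | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| **1** | $(1,\,0)$ | $(0,\,\theta)$ | $(0,\,1-\theta^2)$ | $(0,\,1)$ |
| **2** | $(0,\,1)$ | $(0,\,1-\theta^2)$ | $(0,\,\theta)$ | $(1,\,0)$ |

It is a valley with floor $[\theta/(1+\theta),\,1/(1+\theta)]$, and its inner intervals meet at $1/2$.

Between a falling passage of $p$ through $1/2$ and the next rising one, only columns 1 and 2 are chosen. By (3.4), the time is meanwhile multiplied by $1/\theta+o(1)$. So $y_2\ge1-\theta$ at the corresponding point of $P$.

When $p$ has risen to $3/4$, the time has doubled, and $y_2\ge(1-\theta)/2$. At that point $b_3-b_2=(1-\theta-\theta^2)/2$. Therefore

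$$\limsup G(k)\ge\tfrac14(1-\theta)(1-\theta-\theta^2),$$

which tends to $1/4$ as $\theta\to0$. Q.E.D.

## § 7. The time needed to reach a small gap

### Case n = 5: proof of Theorem 4(b)

An equilibrium of $\Gamma_5$ has $0<p<1$, and hence $y_1=y_5$. Columns 1 and 5 are never both best replies, so $y_1=y_5=0$. A process with a pure start has $p(1)\in\{0,1\}$ and $j_2\in\{1,5\}$. Hence $G(k)>0$ for every $k$.

Every such process has a first time $k_1\ge4$ at which $p$ lies in the floor. These times are bounded over all the processes, by König's lemma. The error terms in the proof of Lemma 3.1 are therefore uniform, and all the processes approach the hexagon uniformly. The gap has a positive minimum on the hexagon, and there are only finitely many initial segments of any given length. So in $\frac1{10}\Gamma_5$ we have $G(k)\ge2\varepsilon_0$ for all these processes and all $k$, with some $\varepsilon_0>0$.

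In $\frac1{10}\Gamma_5$, the cumulative payoffs of two strategies differ by a multiple of $1/10$. The perturbation changes this difference by less than $2\delta k$. So for $k\le1/(20\delta)$, every best reply in the perturbed game is a best reply in $\Gamma_5$. The perturbation changes the gap by at most $2\delta$, and we may take $\delta_0=\varepsilon_0/2$. Q.E.D.

### Case n ≤ 4: proof of Theorem 4(a)

**1) A limit sequence.** Suppose the assertion fails for some $\varepsilon$. Then for each $N$ there is a game, with vector $L^N$, and a priority process with a pure start which has $G(k)>\varepsilon$ for $k\le N$. Passing to a subsequence, we may assume that $n$ is fixed, that the games converge to a game $\Gamma$, and that each play $(i_k,j_k)$ is eventually independent of $N$.

From now on we consider the limit sequence of plays. It inherits the following properties from its finite segments:

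- It satisfies (4.1).
- The column chosen is a function of $p(k)$.
- Column $j$ is a best reply in $\Gamma$ throughout $J_j$.
- Its gap in $\Gamma$ is always at least $\varepsilon$.

Replace by zero the coordinates of $L^N$ belonging to columns which never occur in this sequence. If then $L^N=0$ for infinitely many $N$, player I always has a tie and repeats one row from the second play on. So $p(k)$ converges and the gap in $\Gamma$ tends to zero, which is impossible.

We may therefore assume that $L^N/\|L^N\|\to L$, where $\|\cdot\|$ is the maximum norm. Let $A(k)$ and $R(k)$ refer to this vector $L$. The limit sequence is admissible for $L$. Player I's gain from deviating in $\Gamma$ is a constant multiple of $R(k)$, which tends to zero by Lemma 4.2. Consequently

$$\text{the limit sequence has no good limit point.} \tag{7.1}$$

In particular $u<v$. It follows that $L$ has coordinates of both signs, since otherwise $A(k)$ would eventually have a fixed non-zero sign. So at most two columns are neutral, and case $(*)$ of Lemma 5.1 holds.

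By symmetry, let the common site be $v$. Number the neutral columns 1 and 2, with $v\in J_2$, and the active columns 3 and 4. The intervals $J_3$ and $J_4$ both begin at $v$. By (4.1) one of them, say $J_3$, equals $\{v\}$, and so $v$ is rational.

Since the choice is a function of $p$, the interval $J_4$ extends beyond $v$. By (4.1) again, $J_2=[c,v]$ and $c\in J_1\subset[0,c]$ for some $c<v$. Define $d(k)$ by (3.2). At all late times, and we consider no others, player II chooses

$$\text{column 1 or 2 if }d<0,\qquad\text{column 3 if }d=0,\qquad\text{column 4 if }d>0.$$

**2) The motion near $v$.** We claim that $A\ge-1$. Suppose $A(k)<-1$, and either $d(k)\le0$ or $L_4<0$. Then row 2 is chosen for ever, because a strictly decreasing $p$ equals $v$ at most once. This contradicts $u<v$. If instead $d(k)>0$ and $L_4>0$, note that the region $d>0$ is entered by a choice of row 1. It is thus entered with $A\ge-1$, and $A$ increases inside it. This proves the claim.

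During an interval with $d>0$, each play changes $A$ by $L_4$, and row 2 can be chosen only when $-1\le A\le0$. So row 2 is chosen a bounded number of times. Since $d$ must return to a non-positive value, row 1 is also chosen a bounded number of times. Hence $d$ and $A$ are bounded on these intervals. If $A>1$ and $d\le0$, the next such interval is entered with $A$ reduced by at most 1. So $A$ is bounded at all times.

On a maximal interval with $d<0$, the number $A$ is constant. It is non-negative, since the interval ends. If it is positive, then $d\ge-1$ throughout the interval. If it is zero, we call the interval *free*.

Since $u<v$, there are infinitely many free intervals. On them $L_3Y_3+L_4Y_4=0$, so $L_3/L_4$ is rational. We conclude that outside the free intervals the pair $(d,A)$ takes only finitely many values.

**3) The choices in the free intervals.** Write $L^N=\lambda_NL+M^N$, with $M^N_4=0$. When $A(k)=0$, player I's payoff difference in the $N$-th game is $\sum M_j^NY_j(k)$.

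If $M^N=0$ for infinitely many $N$, he repeats one row throughout each free interval. This must be row 1, so that $d\ge-1$ always, contrary to $u<v$. We may therefore assume $M^N/\|M^N\|\to M$. Put

$$D(k)=\sum_jM_jY_j(k).$$

When $A(k)=0$, rule (1.4) holds with $D$ in place of $A$.

We show that $D$ is bounded below at the beginnings of the free intervals. At the last time of a free interval row 1 is chosen, so $D\ge0$ there. Let the next free interval begin at time $k$, with $D(k)<0$, and let $l<k$ be the last time with $D(l)\ge0$.

At the times $l+1,\dots,k-1$, row 1 is chosen exactly when $A>0$. So each value of $(d,A)$ determines the next. No value can occur twice among these times. Otherwise the values would be periodic up to time $k$, and a pair with $d<0$, $A=0$ would already have occurred among them. By 2), the difference $k-l$ is bounded, and so $D(k)$ is bounded below.

Column 1 is chosen infinitely often, and only in free intervals. Let $[k_m,k_m')$ be the free intervals in which it is chosen. The numbers $D(k_m)$ are bounded above as well. Indeed, if $D(k_m)$ were large, row 1 would be repeated until the interval ended, and column 1 would not be chosen in it.

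**4) Conclusion.** In $[k_m,k_m')$ the value of $p$ travels from near $v$ to $[0,c]$ and back. So $k_m'/k_m$ is bounded away from 1, and the $k_m$ grow at least geometrically.

Let $l_m$ be the last time in this interval at which column 1 is chosen, so that $p(l_m)\to c$. If $l_m/k_m$ were unbounded, there would be a limit point with $p=c$ and $y_3=y_4=0$. If $k_m'/l_m$ were unbounded, there would be one with $p=v$ and $y_2=1$. Both would be good. By (7.1), $k_m'/k_m$ is bounded.

Any subsequence of these intervals thus has a further subsequence along which $(p(k),D(k)/k)$ converges to a limit curve $(p,a)$ on some $[0,\tau]$. Lemma 4.1 applies to it, with $M$ in place of $L$. We have $p(0)=p(\tau)=v$ and $a(0)=0$, so

$$E(\tau)\ge\Phi(v)=E(0).$$

Hence $R\equiv0$. Since $ve^{-\tau}\le p\le v<1$, this gives $a\equiv0$. In particular $D(k_m')=o(k_m)$.

The curve crosses the interior of $J_2$, so (4.2) gives $M_2=0$. Then $M_1\ne0$, since otherwise $D(k_m)=M_3Y_3(k_m)$ with $M_3\ne0$, and this is unbounded. The number of choices of column 1 in the $m$-th interval is therefore

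$$|D(k_m')-D(k_m)|/|M_1|=o(k_m).$$

Because the $k_m$ grow geometrically, $y_1(k)\to0$. But $v$ belongs to $J_2$, $J_3$ and $J_4$, so every limit point with $p=v$ is good. This contradicts (7.1). Q.E.D.

## REFERENCES

[1] Koichi Miyasawa, "On the Convergence of the Learning Process in a 2 x 2 Non-Zero-Sum Two-Person Game," Econometric Research Program, Research Memorandum No. 33, Princeton University, 1961.

[2] George W. Brown, "Iterative Solution of Games by Fictitious Play," in *Activity Analysis of Production and Allocation*, Wiley, 1951, pp. 374–376.

[3] Dov Monderer and Aner Sela, "A 2 x 2 Game without the Fictitious Play Property," *Games and Economic Behavior*, Vol. 14, 1996, pp. 144–148.

[4] Lloyd S. Shapley, "Some Topics in Two-Person Games," in *Advances in Game Theory*, Princeton University Press, 1964, pp. 1–28.

[5] Ulrich Berger, "Fictitious Play in 2 x n Games," *Journal of Economic Theory*, Vol. 120, 2005, pp. 139–154.

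[6] Jaehong Moon, "Zero-Sum Fictitious Play Cannot Converge to a Point," arXiv:2604.07544, 2026.

[7] Julia Robinson, "An Iterative Method of Solving a Game," *Annals of Mathematics*, Vol. 54, 1951, pp. 296–301.

[8] Vincent Conitzer, "Approximation Guarantees for Fictitious Play," *Proceedings of the 47th Allerton Conference on Communication, Control, and Computing*, 2009.

[9] Paul W. Goldberg, Rahul Savani, Troels B. Sørensen and Carmine Ventre, "On the Approximation Performance of Fictitious Play in Finite Games," arXiv:1103.1040, 2011.

[10] Felix Brandt, Felix Fischer and Paul Harrenstein, "On the Rate of Convergence of Fictitious Play," *Theory of Computing Systems*, Vol. 53, 2013, pp. 41–52.

[11] Michel Benaïm, Josef Hofbauer and Sylvain Sorin, "Stochastic Approximations and Differential Inclusions," *SIAM Journal on Control and Optimization*, Vol. 44, 2005, pp. 328–348.
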